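# A DIRECT CONVERGENCE PROOF FOR THE HYBRID STEEPEST-DESCENT METHOD WITH COUNTABLY MANY NONEXPANSIVE MAPPINGS ON BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buong, Ha and Thuy gave a strong convergence theorem for a hybrid steepest-descent method in real reflexive, strictly convex Banach spaces with a uniformly Gâteaux differentiable norm. The method solves a strongly accretive variational inequality over the common fixed points of countably many nonexpansive mappings. We give a short, self-contained proof of their theorem under its original hypotheses. The proof uses no implicit approximating path. The solution is obtained by minimizing a weighted mean of the squared distances to the iterates, and the same minimization yields strong convergence.

## 1. Introduction

Throughout, $E\neq\{0\}$ is a real smooth Banach space. Its normalized duality mapping $j:E\to E^*$ is determined by $\langle x,j(x)\rangle=\|x\|^2=\|j(x)\|^2$. Given $\eta>0$ and $\gamma\in(0,1)$, we call $F:E\to E$ *$\eta$-strongly accretive*, respectively *$\gamma$-strictly pseudocontractive*, if for all $x,y\in E$
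$$\langle Fx-Fy,j(x-y)\rangle\ge\eta\|x-y\|^2,$$
respectively
$$\langle Fx-Fy,j(x-y)\rangle\le\|x-y\|^2-\gamma\|(I-F)x-(I-F)y\|^2 .$$

Let $T_1,T_2,\dots:E\to E$ be nonexpansive, with $C=\bigcap_{i\ge1}\mathrm{Fix}(T_i)\ne\emptyset$. The problem is to find $p^*\in C$ such that
$$\langle Fp^*,j(p^*-z)\rangle\le0\qquad\text{for all } z\in C. \tag{1.1}$$

For finitely many mappings on a Hilbert space, Yamada [19] solved this problem by the hybrid steepest-descent method. Buong, Ha and Thuy [5] proposed the following version for infinite families. Take $\alpha_i\in(0,1)$ and a sequence $s_0>s_1>\cdots$ tending to $0$, and put
$$T^i=(1-\alpha_i)I+\alpha_iT_i,\qquad S_k=\frac1{s_0-s_k}\sum_{i=1}^k(s_{i-1}-s_i)T^i. \tag{1.2}$$
Starting from any $x_1\in E$, let
$$x_{k+1}=(I-\lambda_kF)S_kx_k,\qquad\text{where }\ \lambda_k\in(0,1),\quad\lambda_k\to0,\quad\sum_{k}\lambda_k=\infty. \tag{1.3}$$
Their main result [5, Theorem 3.3] assumes that $E$ is reflexive and strictly convex with a uniformly Gâteaux differentiable norm, and that $F$ has the two properties above with $\eta+\gamma>1$. It states that $\{x_k\}$ converges strongly to a solution of (1.1).

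Their argument follows the usual route for Halpern-type iterations in such spaces. With $S=\lim_k S_k$, one first constructs an implicit path
$$y_t=(I-tF)Sy_t \tag{1.4}$$
and shows that it converges to a solution $p^*$ as $t\to0$. This is a theorem of the type due to Reich [12] and Takahashi and Ueda [17], and it is quoted in [5] as Lemma 3.1. Next, as in Shioji and Takahashi [13], one compares $x_k$ with $y_t$ and takes an iterated limit to obtain
$$\limsup_{k\to\infty}\langle Fp^*,j(p^*-x_k)\rangle\le0. \tag{1.5}$$
A lemma on recursive inequalities then gives $x_k\to p^*$.

Parts of this route have been simplified before. Xu [18] made the comparison without Banach limits. Suzuki [15] and Chidume and Chidume [7] showed that the step conditions in (1.3) suffice for Halpern's iteration with an averaged mapping. Suzuki [16] reduced viscosity methods to Halpern's iteration, and Aoyama and Kimura [2] did the same for hybrid steepest descent in Hilbert spaces. In the class of spaces considered here, all the proofs known to us still rest on the convergence of the implicit path. Kohlenbach and Sipoş [10, Section 1] and Körnlein [11] describe this dependence.

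In this paper we remove both (1.4) and (1.5). Unrolling the basic one-step estimate bounds $\|x_n-z\|^2$ by a weighted average over the earlier iterates, and *the weights do not depend on $z\in C$*. We may therefore choose $z$ after averaging. We take a minimizer of the averaged squared distance to the iterates, and its first-order condition removes exactly the term that (1.5) is needed to control.

Minimizing a generalized limit of squared distances is a standard device. It is the one used in [12, 17] to prove convergence of the path. What we believe to be new is the choice of the mean, which allows that device to prove convergence of the explicit iteration directly. Thus an argument that is only the first stage of the usual route now gives the whole conclusion, including the existence of $p^*$. Only textbook facts are used without proof.

Section 2 contains these facts and two elementary lemmas. The theorem is proved in Section 3. Section 4 applies the same proof to an arbitrary Lipschitz continuous, strongly accretive $F$.

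## 2. Preliminaries

We use three standard facts (see, e.g., [1]).

**(P1)** If $E$ is reflexive, a continuous convex function on $E$ that tends to $\infty$ as $\|x\|\to\infty$ attains its minimum on every nonempty closed convex set.

**(P2)** If $E$ is strictly convex, $\|x\|,\|y\|\le r$, $x\ne y$ and $\alpha\in(0,1)$, then $\|(1-\alpha)x+\alpha y\|<r$.

**(P3)** If the norm of $E$ is uniformly Gâteaux differentiable, then for each $h\in E$ the function $x\mapsto\langle h,j(x)\rangle$ is uniformly continuous on bounded sets.

Since $2\langle x,j(x+y)\rangle\le\|x\|^2+\|x+y\|^2$, we also have the familiar inequality
$$\|x+y\|^2\le\|x\|^2+2\langle y,j(x+y)\rangle. \tag{2.1}$$

We write $\lim_{\mathcal U}$ for the limit along a free ultrafilter $\mathcal U$ on $\mathbb N$. This limit exists for every bounded real sequence, and every infinite subset of $\mathbb N$ belongs to some free ultrafilter.

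The first lemma is a variant of the usual lemma on recursive inequalities (see [18]), with a *linear* functional in place of the upper limit.

**Lemma 2.1.** *Let $b_k\in(0,1)$ satisfy $\sum_kb_k=\infty$, and let $\mathcal U$ be a free ultrafilter on $\mathbb N$. There is a positive linear functional $c\mapsto\mu_k(c_k)$ on $l^\infty$, equal to the limit on convergent sequences, such that for all $a,c\in l^\infty$*
$$a_{k+1}\le(1-b_k)a_k+b_kc_k\ \text{ for all }k\quad\Longrightarrow\quad\lim_{\mathcal U}a_k\le\mu_k(c_k).$$

*Proof.* Define
$$\mu_k(c_k)=\lim_{n,\,\mathcal U}\sum_{k<n}\omega_{n,k}c_k,\qquad\omega_{n,k}=b_k\prod_{k<i<n}(1-b_i).$$
The weights are positive and sum to $1-\pi_n$, where $\pi_n=\prod_{i<n}(1-b_i)$. As $\sum_kb_k=\infty$, we have $\pi_n\to0$, and $\omega_{n,k}\to0$ for each fixed $k$. Hence $\mu$ is positive and linear, and it extends the limit. Iterating the assumed inequality gives $a_n\le\pi_na_1+\sum_{k<n}\omega_{n,k}c_k$. Now take the limit along $\mathcal U$. $\square$

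The second lemma is known: it is an inexact form of Ishikawa's theorem [9] and a case of Suzuki's lemma [14]. We prove it by the norming-functional argument of Edelstein and O'Brien [8] (see also [3, Theorem 2.1]). Taking limits first makes their explicit estimates unnecessary.

**Lemma 2.2.** *Let $S:E\to E$ be such that $S-\theta I$ is $(1-\theta)$-Lipschitz continuous for some $\theta\in(0,1)$. If $\{x_k\}$ is bounded and $x_{k+1}-Sx_k\to0$, then $x_{k+1}-x_k\to0$.*

*Proof.* Put $d_k=x_{k+1}-x_k$ and $r=\limsup_k\|d_k\|$. Since
$$d_k-\theta d_{k-1}=(S-\theta I)x_k-(S-\theta I)x_{k-1}+o(1),$$
we have $\limsup_k\|d_k-\theta d_{k-1}\|\le(1-\theta)r$. Choose $k_n\to\infty$ and unit functionals $f_n\in E^*$ with $\langle d_{k_n},f_n\rangle\to r$. The numbers $r_i=\liminf_n\langle d_{k_n-i},f_n\rangle$ satisfy
$$r_0=r,\qquad\theta r_{i+1}\ge r_i-(1-\theta)r,$$
so $r_i\ge r$ for all $i\ge0$. Summing over $0\le i<m$ gives
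$$mr\le\liminf_n\langle x_{k_n+1}-x_{k_n+1-m},f_n\rangle\le2\sup_k\|x_k\|$$
for every $m$. Thus $r=0$. $\square$

## 3. Main results

In this section $F$ is $\eta$-strongly accretive and $\gamma$-strictly pseudocontractive with $\eta+\gamma>1$, and $\{x_k\}$ is given by (1.2)–(1.3). Fix $z_0\in C$ and set
$$w_i=\frac{s_{i-1}-s_i}{s_0},\qquad S=\sum_{i=1}^\infty w_iT^i .$$
The $w_i$ are positive and sum to $1$. Each $T^i$ is nonexpansive and fixes every point of $C$, so $\|T^ix-z_0\|\le\|x-z_0\|$. Hence the series converges, and $S$ and $S_k$ are also nonexpansive and fix every point of $C$.

We begin with the routine estimates.

**Lemma 3.1.** *The mapping $F$ is Lipschitz continuous, $\eta\le1$, the sequence $\{x_k\}$ is bounded, and*
$$x_{k+1}-S_kx_k\to0,\qquad x_{k+1}-x_k\to0,\qquad x_k-Sx_k\to0. \tag{3.1}$$

*Proof.* The two conditions on $F$ give
$$\gamma\|(I-F)x-(I-F)y\|^2\le(1-\eta)\|x-y\|^2 .$$
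So $\eta\le1$ and, as observed in [6], $I-F$ has Lipschitz constant $1-\tau$, where $\tau=1-\sqrt{(1-\eta)/\gamma}>0$. In particular, $F$ is Lipschitz continuous. Writing $I-\lambda_kF=(1-\lambda_k)I+\lambda_k(I-F)$, we get
$$\|x_{k+1}-z_0\|\le(1-\tau\lambda_k)\|x_k-z_0\|+\lambda_k\|Fz_0\|.$$
By induction, $\|x_k-z_0\|\le\max\{\|x_1-z_0\|,\|Fz_0\|/\tau\}$.

It follows that $x_{k+1}-S_kx_k=-\lambda_kFS_kx_k\to0$ and
$$\|Sx_k-S_kx_k\|=\Big\|\sum_{i>k}w_i(T^ix_k-S_kx_k)\Big\|\le\frac{2s_k}{s_0}\|x_k-z_0\|\to0 .$$
Thus $x_{k+1}-Sx_k\to0$. For $\theta=\sum_iw_i(1-\alpha_i)\in(0,1)$, the mapping $S-\theta I=\sum_iw_i\alpha_iT_i$ is $(1-\theta)$-Lipschitz continuous. Lemma 2.2 gives $x_{k+1}-x_k\to0$, and hence $x_k-Sx_k\to0$. $\square$

We can now prove [5, Theorem 3.3].

**Theorem 3.2.** *Let $E$ be a real reflexive, strictly convex Banach space whose norm is uniformly Gâteaux differentiable. Let $F:E\to E$ be $\eta$-strongly accretive and $\gamma$-strictly pseudocontractive with $\eta+\gamma>1$, and let $T_1,T_2,\dots:E\to E$ be nonexpansive mappings with a common fixed point. Suppose that $\alpha_i,\lambda_k\in(0,1)$, $\lambda_k\to0$, $\sum_k\lambda_k=\infty$, and that $\{s_i\}_{i\ge0}$ decreases strictly to $0$. Then (1.1) has exactly one solution $p^*$, and for every $x_1\in E$ the sequence (1.2)–(1.3) converges strongly to $p^*$.*

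*Proof.* Fix a free ultrafilter $\mathcal U$, and let $\mu$ be given by Lemma 2.1 with $b_k=\eta\lambda_k$. We shall show that $\{x_k\}$ converges in norm along $\mathcal U$ to a solution of (1.1).

*Step 1: one inequality for all $z\in C$.* For $z\in C$, put
$$g_z(x)=\|x-z\|^2-\frac2\eta\langle Fx,j(x-z)\rangle .$$
This function is bounded on bounded sets, and it is continuous by (P3) and the continuity of $F$. By (2.1) and $\|S_kx_k-z\|\le\|x_k-z\|$,
$$\begin{aligned}\|x_{k+1}-z\|^2&\le\|x_k-z\|^2-2\lambda_k\langle FS_kx_k,j(x_{k+1}-z)\rangle\\&=(1-b_k)\|x_k-z\|^2+b_k\Big[\|x_k-z\|^2-\frac2\eta\langle FS_kx_k,j(x_{k+1}-z)\rangle\Big].\end{aligned}$$
By Lemma 3.1, the bracket equals $g_z(x_{k+1})+o(1)$. So Lemma 2.1 gives
$$\lim_{\mathcal U}\|x_k-z\|^2\le\mu_k\,g_z(x_{k+1})\qquad\text{for all }z\in C. \tag{3.2}$$

*Step 2: choice of a point $p\in C$.* Since $\{x_k\}$ is bounded, the convex function
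$$\varphi(y)=\mu_k\|x_{k+1}-y\|^2,\qquad y\in E,$$
is continuous and tends to $\infty$ as $\|y\|\to\infty$. By (P1), its minimizers form a nonempty closed convex set $K$, and $K$ has a point $p$ nearest to $z_0$. By (3.1), $\|x_{k+1}-Sp\|\le\|x_{k+1}-p\|+o(1)$. Hence $\varphi(Sp)\le\varphi(p)$, so $Sp\in K$ and
$$\|p-z_0\|\le\|Sp-z_0\|\le\sum_iw_i\big\|(1-\alpha_i)(p-z_0)+\alpha_i(T_ip-z_0)\big\| .$$
Each norm in the sum is at most $\|p-z_0\|$, and by (P2) it is strictly smaller unless $T_ip=p$. Therefore $p\in C$.

*Step 3: convergence to $p$ along $\mathcal U$.* For $t>0$, the minimality of $p$ and (2.1) give
$$0\le\frac{\varphi(p-tFp)-\varphi(p)}{2t}\le\mu_k\langle Fp,j(x_{k+1}-p+tFp)\rangle .$$
As $t\to0$, the pairings on the right converge uniformly in $k$, by (P3). Thus $\mu_k\langle Fp,j(x_{k+1}-p)\rangle\ge0$, and strong accretivity yields
$$\mu_k\langle Fx_{k+1},j(x_{k+1}-p)\rangle\ge\eta\varphi(p).$$
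Taking $z=p$ in (3.2), we obtain
$$0\le\lim_{\mathcal U}\|x_k-p\|^2\le\varphi(p)-2\varphi(p)=-\varphi(p)\le0 .$$
So $\lim_{\mathcal U}\|x_k-p\|=0$ and $\varphi(p)=0$.

*Step 4: $p$ solves (1.1).* Let $z\in C$ and $\varepsilon>0$. Since $g_z$ is continuous at $p$ and bounded on $\{x_k\}$, there is $M$ such that
$$g_z(x_{k+1})\le g_z(p)+\varepsilon+M\|x_{k+1}-p\|^2\qquad\text{for all }k.$$
Apply $\mu$ and use (3.2) and Step 3. This gives $\|p-z\|^2\le g_z(p)+\varepsilon$. Letting $\varepsilon\to0$, we get $\langle Fp,j(p-z)\rangle\le0$.

Finally, any two solutions $p,p'$ of (1.1) satisfy
$$\eta\|p-p'\|^2\le\langle Fp,j(p-p')\rangle+\langle Fp',j(p'-p)\rangle\le0 .$$
Thus (1.1) has exactly one solution $p^*$, and $\lim_{\mathcal U}\|x_k-p^*\|=0$ for every free ultrafilter $\mathcal U$. For each $\varepsilon>0$, the set $\{k:\|x_k-p^*\|\ge\varepsilon\}$ therefore belongs to no free ultrafilter, so it is finite. Hence $x_k\to p^*$. $\square$

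## 4. Application to Lipschitz continuous mappings

Strict pseudocontractivity and the condition $\eta+\gamma>1$ were used only in the first paragraph of the proof of Lemma 3.1. They can be replaced by Lipschitz continuity.

**Corollary 4.1.** *Let $E$, $T_i$, $\alpha_i$, $s_i$ and $\lambda_k$ be as in Theorem 3.2, and let $F:E\to E$ be $\eta$-strongly accretive and $L$-Lipschitz continuous. Then the conclusion of Theorem 3.2 holds.*

*Proof.* Decreasing $\eta$, we may assume that $\eta\le1$. It remains only to show that $\{x_k\}$ is bounded. Put $r_k=\|x_k-z_0\|$ and $u_k=S_kx_k$. By (1.3),
$$x_{k+1}-z_0+\lambda_k(Fx_{k+1}-Fz_0)=u_k-z_0+\lambda_k(Fx_{k+1}-Fu_k)-\lambda_kFz_0,$$
and $\|Fx_{k+1}-Fu_k\|\le L\lambda_k\|Fu_k\|\le L\lambda_k(Lr_k+\|Fz_0\|)$. Pairing the identity with $j(x_{k+1}-z_0)$ gives
$$(1+\eta\lambda_k)r_{k+1}\le(1+L^2\lambda_k^2)r_k+\lambda_k(1+L\lambda_k)\|Fz_0\| .$$
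For large $k$, the right side is at most $(1+\eta\lambda_k/2)r_k+2\lambda_k\|Fz_0\|$. For these $k$ we have $r_{k+1}\le\max\{r_k,4\|Fz_0\|/\eta\}$, so $\{x_k\}$ is bounded. $\square$

In particular, take $E=\mathbb R^n$, let the $T_i$ be the metric projections onto closed convex sets with nonempty intersection $C$, and let $F$ be the Lipschitz continuous gradient of a strongly convex function. Then (1.3) converges to the minimizer of that function on $C$. This covers the optimization problem of [5, Section 4] without rescaling the objective.
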